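# A Two-Thirds Law for the Preconditioned Simultaneous Displacement Method for Elliptic Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how fast the preconditioned simultaneous displacement (PSD) method can solve a symmetric linear complementarity problem when its two parameters and a row scaling are tuned to the matrix, independently of the right-hand side. Let $\lambda$ be the least eigenvalue of the diagonally scaled matrix. For every Stieltjes matrix, the worst-case convergence factor is at least $1-10\lambda^{2/3}$. For standard elliptic difference operators with smooth coefficients, on arbitrary grid domains of dimension at most three, suitable parameters and a boundary-dependent scaling make the method a global contraction with factor $1-c\lambda^{2/3}$. The best rate for such obstacle problems is therefore of exact order $h^{4/3}$, whereas it is known to reach order $h$ for linear equations. For general positive definite matrices the first bound holds up to a logarithmic factor in the dimension, and some dependence on the dimension is necessary.

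**Keywords:** Linear complementarity problem, PSD method, Stieltjes matrix, obstacle problem, rate of convergence.

## 1. Introduction

Let $A\in R^{n\times n}$ and $b\in R^n$. The linear complementarity problem LCP$(A,b)$ asks for a vector $x$ with

$$x\ge 0,\qquad Ax+b\ge 0,\qquad x^T(Ax+b)=0. \tag{1}$$

Discretized obstacle and lubrication problems have this form, with $A$ a sparse symmetric M-matrix; see [3].

The PSD method was designed by Evans and Missirlis [6] for elliptic difference equations. Like SSOR [15], it raises the rate of convergence for the model problem from order $h^2$ to order $h$, where $h$ is the mesh size. Liu and Huang [11] carried the method over to (1) by applying its preconditioner to the residual $\min(x,Ax+b)$. They gave sufficient conditions for convergence for H-matrices, with parameters $0\le\omega\le\tau$. The same residual underlies the later splitting methods of Wu and Li [14], which are related to those of Bai [2]; see the survey [9].

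These results do not say whether the gain for which PSD was invented survives the constraints. Order $h$ is available from the modulus method [4], but that method solves a shifted linear system exactly at every step. PSD performs only two triangular sweeps. We know of no earlier determination of the order of its best rate for (1).

In this paper, we show that exactly two thirds of the gain survives in the exponent for elliptic problems. Let $\lambda$ be the least eigenvalue of $\mathrm{diag}(A)^{-1}A$. Call $\gamma$ a rate if errors decay like $(1-\gamma)^k$ for every $b$. The parameters and the row scaling may depend on $A$, but not on $b$ or $k$. We prove the following.

- For every Stieltjes matrix, in every ordering, $\gamma\le10\lambda^{2/3}$. In the range $0\le\omega\le\tau$ of [11], one only gets $\gamma=O(\lambda)$, the order of the projected Jacobi method (Theorem 1).
- For lexicographically ordered elliptic difference operators with smooth coefficients in dimension at most three, the order $\lambda^{2/3}$ is attained from every starting vector (Theorem 2 and its corollary). For small $\lambda$ we take $\omega=2$, a step $\tau$ of order $\lambda^{1/3}$, and a scaling that grows like the reciprocal distance to the boundary.

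Since $\lambda$ is of order $h^2$, the best rate is of order $h^{4/3}$. This concerns the PSD method itself. Other algorithms, such as accelerated projected gradient methods, have better rates.

Section 2 collects the tools and Section 3 states the method. Section 4 proves the limits on the rate, and Section 5 shows that the order $\lambda^{2/3}$ is attained.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $\|\cdot\|$ for the Euclidean and spectral norms. We put $\|x\|_H^2=\langle x,Hx\rangle$ and $[X,Y]=XY-YX$. The relation $X\le Y$ is entrywise, while $X\preceq Y$ means that $Y-X$ is positive semidefinite. Recall that $0\le X\le Y$ implies $\|X\|\le\|Y\|$.

**Definition 1.** *A real matrix is called*

(i) *an SPD matrix if it is symmetric and positive definite,*

(ii) *a Stieltjes matrix if it is SPD and its off-diagonal entries are nonpositive.*

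**Lemma 1** [3]. *If $A$ is SPD, then LCP$(A,b)$ has a unique solution $x^*$ for every $b$.*

The next lemma is the classical logarithmic bound for triangular truncation; see [10].

**Lemma 2.** *If $X\in R^{n\times n}$ is lower triangular, then $\|X\|\le\log_2(4n)\,\|X+X^T\|$.*

**Proof.** The diagonal of $X$ has norm at most $\frac12\|X+X^T\|$. Repeated bisection writes the remainder as a sum of at most $\lceil\log_2n\rceil$ matrices. Each consists of submatrices of $X+X^T$ with disjoint rows and columns, so it has norm at most $\|X+X^T\|$. □

**Lemma 3** [13, Chapter VI, Theorem 2]. *Let $\delta$ be the distance to a nonempty closed set $\mathcal F\subset R^d$. There is a smooth function $\sigma$ on $R^d\setminus\mathcal F$ such that*

$$C^{-1}\delta\le\sigma\le C\delta,\qquad |\partial\sigma|\le C,\qquad|\partial^2\sigma|\le C/\delta,$$

*where $C$ depends only on $d$.*

The function $\sigma$ is called the regularized distance.

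## 3. The PSD method for LCP(A, b)

Let $A=D-L-U$ be SPD, with $D$ diagonal, $L$ strictly lower triangular and $U=L^T$. Put

$$\lambda=\lambda_{\min}(D^{-1}A)\in(0,1].$$

For any positive diagonal matrix $\Omega$, problem (1) is equivalent to $\min(\Omega x,Ax+b)=0$. For real $\omega$ and $\tau$, define

$$\hat D=\Omega+D,\qquad P=(\hat D-\omega L)\hat D^{-1}(\hat D-\omega U),$$

$$\Phi(x)=x-2\tau P^{-1}\min(\Omega x,Ax+b). \tag{2}$$

**PSD method**

Step 1: Take $x^0\in R^n$ and put $k=0$.

Step 2: Compute $x^{k+1}=\Phi(x^k)$ by one forward and one backward substitution.

Step 3: Stop if $x^{k+1}=x^k$. Otherwise increase $k$ by one and repeat Step 2.

Since $2\min(u,v)=u+v-|u-v|$, the case $\Omega=I$ is iteration (4) of [11]. The general case is that iteration applied to the equivalent problem LCP$(\Omega^{-1}A,\Omega^{-1}b)$.

**Definition 2.** *The method with parameters $(\Omega,\omega,\tau)$ has rate $\gamma\in(0,1)$ if, for every $b$, there is a constant $C$ such that*

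$$\|x^k-x^*\|\le C(1-\gamma)^k\|x^0-x^*\|$$

*for all $k$ and all $x^0$ sufficiently near $x^*$. The supremum of these rates over all parameters is denoted by $\gamma^*(A)$.*

The definition is local, which strengthens the bounds of Section 4. The convergence proved in Section 5 is global.

## 4. Limits on the rate of convergence

We first show that a nearly singular SSOR preconditioner always produces a large eigenvalue of the preconditioned matrix. The logarithmic case below is a perturbation estimate for a Cholesky factor, in the spirit of [5].

**Lemma 4.** *Let $\hat A=I-E-E^T$ be SPD, with $E$ strictly lower triangular. For real $\omega$, put*

$$G=(I-\omega E)^{-1},\qquad W=G\hat AG^T,\qquad\mu=\|W\|.$$

*Then $\mu\ge1$ and $\|G\|\le C_0\mu$. Here $C_0=16/3$ if $E\ge0$, and $C_0=45\log_2(4n)$ in general. If $0\le\omega\le1$, then $\|G\|\le2$.*

**Proof.** We have $W_{11}=G_{11}=1$, so $\mu\ge1$ and $\|G\|\ge1$. Put $\eta=2-\omega$ and $Y=I-\eta G$. From $\omega\hat A=G^{-1}+G^{-T}-\eta I$ we get

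$$\omega W=G+G^T-\eta GG^T,\qquad YY^T=I-\eta\omega W. \tag{3}$$

If $0\le\omega<2$, then $\|Y\|\le1$, so $\|G\|\le2/\eta$. This settles $0\le\omega\le1$. If $\omega<0$, then

$$|\omega|\mu\ge(2+|\omega|)\|G\|^2-2\|G\|\ge|\omega|\,\|G\|.$$

It remains to treat $\omega>1$.

*The case $E\ge0$.* Here $G\ge I$. If $\omega\ge2$, then (3) gives $\omega W\ge(\omega-1)G$, so $\|G\|\le2\mu$.

If $1<\omega<2$, put $s=\eta\|G\|/2\le1$. The spectral radius of $\eta G$ is $\eta<1$, so $Y^{-1}\ge I+\eta G$. By the Perron–Frobenius theorem,

$$\|Y^{-1}\|\ge\|I+\tfrac\eta2(G+G^T)\|=1+\tfrac\eta2\|G+G^T\|\ge1+s.$$

Therefore

$$1-\eta\omega\mu=\|Y^{-1}\|^{-2}\le(1+s)^{-2}\le1-\tfrac34s,$$

which gives $\|G\|\le\frac83\omega\mu\le\frac{16}3\mu$.

*The general case.* Put $m=\log_2(4n)\ge2$. If $\omega=2$, apply Lemma 2 to $G$. If $\omega\ge5$, then (3) gives $\omega\mu\ge(\omega-4)\|G\|$, so $\|G\|\le5\mu$.

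Otherwise let $\theta=|\eta|\omega\mu=\|I-YY^T\|$. Since $\omega<5$, it suffices to prove $\|I-Y\|\le9m\theta$. If $\theta\ge1/(4m)$, this follows from $\|I-Y\|\le1+\sqrt{1+\theta}$.

If $\theta<1/(4m)$, then $\|Y\|\,\|Y^{-1}\|\le2$. The lower triangular matrix $Y^{-1}-Y$ has the same symmetric part as $Y^{-1}(I-YY^T)$. By Lemma 2,

$$\|I-Y^2\|\le\|Y\|\,\|Y^{-1}-Y\|\le4m\theta<1.$$

The only eigenvalue of $Y$ is $\omega-1>0$. Hence $Y$ is the principal square root of $Y^2$, and the binomial series gives $\|I-Y\|\le\|I-Y^2\|\le4m\theta$. □

**Theorem 1.** *Let $A$ be SPD, and suppose that the PSD method with parameters $(\Omega,\omega,\tau)$ has rate $\gamma$.*

(i) *If $A$ is a Stieltjes matrix, then*

$$\frac{\gamma^2}{4\lambda}\le\tau\le\frac{228\lambda}{\gamma},\qquad\text{and so}\qquad\gamma\le10\lambda^{2/3}.$$

*If also $0\le\omega\le\tau$, then $\gamma\le228\lambda$.*

(ii) *In general,*

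$$\gamma\le\min\left\{41\,(\lambda\log_24n)^{2/3},\ \sqrt{8\lambda}\right\}.$$

**Proof.** We test the method on a fully active and a fully inactive problem, as is done for Douglas–Rachford splitting in [7]. Let $\mathbf 1$ be the vector of ones.

For $b=\mathbf 1$, the solution is $0$, and near it $\Phi$ is linear with matrix $I-2\tau P^{-1}\Omega$. For $b=-A\mathbf 1$, the solution is $\mathbf 1$, and near it $\Phi$ is affine with matrix $I-2\tau P^{-1}A$. By Definition 2, orbits that start close enough to the solution stay in these neighbourhoods. Both matrices therefore have spectral radius at most $1-\gamma$. As $P$ is SPD, we obtain $\tau>0$ and

$$\gamma P\preceq2\tau\Omega\preceq2P,\qquad\gamma P\preceq2\tau A\preceq2P. \tag{4}$$

Apply Lemma 4 to $\hat A=\hat D^{-1/2}(\Omega+A)\hat D^{-1/2}$. The matrix

$$\hat P=\hat D^{-1/2}P\hat D^{-1/2}=G^{-1}G^{-T}$$

has least eigenvalue $p=\|G\|^{-2}$ and diagonal entries at least $1$. We draw three conclusions from (4).

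First, adding the right-hand inequalities gives $\tau\hat A\preceq2\hat P$. Thus $\tau\mu\le2$, and

$$\tau\le2,\qquad p\ge\tau^2/(4C_0^2). \tag{5}$$

Second, the diagonal of $\gamma P\preceq2\tau\Omega$ gives $\gamma\hat D\preceq2\tau\Omega$. Since $\tau\Omega\preceq P$, we get

$$p\ge\gamma/2. \tag{6}$$

Third, if $Au=\lambda Du$ and $u\ne0$, then

$$\gamma p\,u^T\hat Du\le\gamma\,u^TPu\le2\tau\lambda\,u^TDu\le2\tau\lambda\,u^T\hat Du.$$

Hence

$$\gamma p\le2\tau\lambda. \tag{7}$$

By (5)–(7),

$$\frac{\gamma^2}{4\lambda}\le\tau\le\min\left\{2,\ \frac{8C_0^2\lambda}{\gamma}\right\}.$$

Inserting the two values of $C_0$ proves (ii) and the first part of (i).

Finally, let $0\le\omega\le\tau$. If $\omega\le1$, then $p\ge1/4$, and (7) gives $\gamma\le16\lambda$. If $\omega>1$, then $\tau>1$, so $\gamma\le228\lambda$ in the Stieltjes case. □

Without the sign condition, no bound of order $\lambda^{2/3}$ holds uniformly in $n$.

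**Proposition.** *For every $\alpha\in(0,1/2)$ there is an SPD matrix $A$ with $\lambda\le2\alpha^2$ and $\gamma^*(A)\ge\alpha$.*

**Proof.** Let $V_n$ be the $n\times n$ strictly lower triangular Toeplitz matrix with symbol $\arctan z$. In the unit disc this function is unbounded, while its real part is bounded by $\pi/4$. Hence $\|V_n\|\to\infty$ and $\|V_n+V_n^T\|\le\pi/2$.

Fix $M>0$ by $(1+M^2)^{-1}=\alpha+\alpha^2$, and put

$$V=MV_n/\|V_n\|,\qquad F=(I+V)^{-1},\qquad A=\tfrac12(F+F^T)-\alpha I.$$

Take $\Omega=\alpha I$, $\omega=2$ and $\tau=1$. Then $\hat D=I$, $F=I-2L$ and $P=FF^T$. As $n\to\infty$, in norm,

$$P^{-1}=I+V^TV+o(1),\qquad \alpha I+A-P=\tfrac12F(V+V^T)F^T=o(1).$$

It follows that $\lambda_{\min}(A)\to\alpha^2$ and $\lambda_{\max}(A)\le1$ for large $n$. In particular, $A$ is then SPD, and $\lambda\to\alpha^2/(1-\alpha)<2\alpha^2$. Moreover,

$$P\Phi(x)=(P-\alpha I-A)x+|(\alpha I-A)x-b|-b.$$

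In the norm $\|Px\|$, the Lipschitz constant of $\Phi$ is thus at most

$$\max_{\alpha^2\le a\le1}\frac{|\alpha-a|}{\alpha+a}+o(1)=\frac{1-\alpha}{1+\alpha}+o(1).$$

This is less than $1-\alpha$ for large $n$. □

## 5. Convergence at the optimal rate

In this section, $d\le3$ and $\Lambda$ is any finite nonempty subset of $Z^d$, ordered lexicographically. Vectors on $\Lambda$ are extended by zero. Functions on $Z^d$ also denote the corresponding multiplication operators.

Let $S_j$ be the forward unit shift in direction $j$, and let $\nabla_j=S_j-I$. We write $\|\nabla f\|^2=\sum_j\|\nabla_jf\|^2$, and similarly for the second differences $\nabla^2f$. Let $A$ be the principal submatrix, indexed by $\Lambda$, of

$$\mathcal A=\frac12\sum_{j=1}^d\nabla_j^Ta_j\nabla_j.$$

It is a Stieltjes matrix for positive coefficients. We suppose that, for some $\nu\ge1$,

$$\nu^{-1}\le a_j\le\nu,\qquad|\nabla a_j|\le\nu\lambda^{1/2},\qquad|\nabla^2a_j|\le\nu\lambda\qquad\text{on }Z^d. \tag{8}$$

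Let $\delta$ and $\sigma$ be the distance and the regularized distance to $Z^d\setminus\Lambda$.

Condition (8) holds for the discrete Laplacian on every $\Lambda$. It also holds, with $\nu$ independent of small $h$, when $\Lambda$ is the grid of a fixed bounded open set and the $a_j$ are samples of fixed, uniformly positive functions with bounded $C^2$ norm on $R^d$. In that case $\lambda$ is of exact order $h^2$.

**Theorem 2.** *Assume $d\le3$ and (8). There are positive constants $K,c,C$, depending only on $\nu$, with the following property. Let $\lambda\le K^{-3}$, and choose*

$$\omega=2,\qquad\tau=c\lambda^{1/3},\qquad\Omega=K\left(\lambda^{1/3}+\frac1\sigma\right)D. \tag{9}$$

*Then there is an SPD matrix $H$ such that, for all $b$, $x$ and $\tilde x$,*

$$\|\Phi(x)-\Phi(\tilde x)\|_H\le(1-c^2\lambda^{2/3})\,\|x-\tilde x\|_H. \tag{10}$$

*Moreover, for every $b$ and $x^0$,*

$$\|x^k-x^*\|\le C\lambda^{-1/2}(1-c^2\lambda^{2/3})^k\,\|x^0-x^*\|.$$

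Point-dependent parameters have long been used in SSOR for linear equations [1]. Here they make $P(I+\Omega^{-1}A)$ nearly symmetric, and $H$ will be a symmetric approximation of this matrix. We fix some notation and prove three lemmas.

Below, $C$ denotes constants that depend only on $\nu$, and in particular not on $K$. Put

$$\ell=\lambda^{-1/3}\ge K,\qquad\varepsilon=\frac1K,\qquad w=\frac{\varepsilon\sigma\ell}{\sigma+\ell},\qquad g=\frac1{1+w},\qquad\phi=wg=1-g,$$

with $w=0$ outside $\Lambda$. On $\Lambda$ we have

$$\Omega=D/w\ge Dg,\qquad\hat D=\Omega/g=D/\phi.$$

By Lemma 3, the first and second derivatives of $w$ are bounded by $C\varepsilon$ and $C\varepsilon/\delta$, respectively. Also $1+w\le C(1+\delta)$ and $1+w\le2\varepsilon\ell$. For second differences we use the first derivative bound where $\delta\le4$, and the second elsewhere. Together with (8), this gives

$$g^{-1}\le2\ell,\qquad|\nabla w|\le C\varepsilon,\qquad|\nabla^2w|\le C\varepsilon g,\qquad|\nabla g|\le C\varepsilon g^2, \tag{11}$$

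$$|\nabla a_j|\le C\varepsilon g^{3/2},\qquad|\nabla^2a_j|\le C\varepsilon g^3. \tag{12}$$

The values of $g$ at neighbouring points are comparable. Hence shifts are bounded in each of the norms $\|g^sf\|$ used below. We use this fact repeatedly, together with the product rules

$$[\nabla_j,u]=(\nabla_ju)S_j,\qquad[\nabla_j^T,u]=(\nabla_j^Tu)S_j^{-1}.$$

Let $a_j'$ be the shifted function $S_j^{-1}a_j$. On all of $Z^d$, put

$$D=\tfrac12\sum_j(a_j+a_j'),\qquad\beta=\tfrac12\sum_j(a_j'-a_j),\qquad T=\sum_ja_jS_j,\qquad Q=D-T.$$

Then $2U$ is the principal submatrix of $T$ on $\Lambda$, and

$$Q+Q^T=2\mathcal A,\qquad Q=\beta-\sum_ja_j\nabla_j,\qquad Q^T=-\beta-\sum_ja_j'\nabla_j^T.$$

The functions $D$, $D^{-1}$ and $p_j=a_j/D$ also satisfy (12). Furthermore, $|\beta|\le C\varepsilon g^{3/2}$ and $|\nabla\beta|\le C\varepsilon g^3$. For $X=Q$ or $X=Q^T$, it follows that

$$\|Xf\|\le C(\|\nabla f\|+\|g^{3/2}f\|),\qquad\|g^{-1}[\nabla_j,X]f\|\le C\varepsilon(\|g^{1/2}\nabla f\|+\|g^2f\|). \tag{13}$$

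Finally, the identity $-2f\nabla_jf=(\nabla_jf)^2-\nabla_j(f^2)$ and summation by parts give, for finitely supported $f$,

$$2\langle uf,Qf\rangle=\sum_j\langle ua_j\nabla_jf,\nabla_jf\rangle-\sum_j\langle a_j'(\nabla_j^Tu)f,f\rangle.$$

Taking $u=g^s$, we obtain

$$\|g^{s/2}\nabla f\|^2\le2\nu\langle g^sf,Qf\rangle+C\varepsilon\|g^{(s+1)/2}f\|^2,\qquad s=1,2. \tag{14}$$

**Lemma 5.** *Let $K$ be large enough in terms of $\nu$. For a vector $v$ on $\Lambda$, put $N=\|\Omega^{-1/2}Pv\|$ and $y=D^{-1}Qv$. Then $\langle v,Pv\rangle\le2\ell N^2$, and*

$$\|g^{3/2}v\|+\|g\nabla v\|+\|g^{1/2}y\|+\|\nabla y\|+\|Q\nabla v\|+\|g^{1/2}\nabla^2v\|\le CN.$$

**Proof.** Put $z=\hat D^{-1}(\hat D-2U)v$, so that $Pv=(\hat D-2L)z$. Then

$$\|\Omega^{1/2}z\|^2+\|z\|_A^2=\langle z,Pv\rangle\le\|\Omega^{1/2}z\|\,N.$$

Thus $\|\Omega^{1/2}z\|\le N$ and $\|g^{1/2}z\|+\|\nabla z\|\le CN$. It also follows that

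$$\langle v,Pv\rangle=\langle z,g^{-1}\Omega z\rangle\le2\ell N^2.$$

On $\Lambda$ we have $(\Omega+Q)v=g^{-1}\Omega z$. Taking the inner product with $g^2v$ gives

$$\|\Omega^{1/2}gv\|^2+\langle g^2v,Qv\rangle\le\|\Omega^{1/2}gv\|\,N.$$

Apply (14) with $s=2$, and note that $\|g^{3/2}v\|\le C\|\Omega^{1/2}gv\|$. For small $\varepsilon$,

$$\tfrac12\|\Omega^{1/2}gv\|^2+\tfrac1{2\nu}\|g\nabla v\|^2\le\|\Omega^{1/2}gv\|\,N.$$

This bounds $\|g^{3/2}v\|$ and $\|g\nabla v\|$.

Since $\phi$ vanishes outside $\Lambda$, we have $z=v-\phi D^{-1}Tv$ on all of $Z^d$. Equivalently,

$$y=z-g\sum_kp_kS_kv.$$

Because $|\nabla(gp_k)|\le Cg^2$, this bounds $\|g^{1/2}y\|$ and $\|\nabla y\|$.

Next, $Q\nabla_jv=\nabla_j(Dy)-[\nabla_j,Q]v$ has norm at most $CN$, by (12) and (13). The last term of the lemma is now bounded by (14) with $s=1$ and $f=\nabla_jv$. □

Put $\chi=w\phi/D$, and define the symmetric positive semidefinite operators

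$$\Gamma_j=a_jg+\sum_k\nabla_k^T(a_j\phi p_k)\nabla_k+Q^T(a_j\chi/D)Q.$$

Define the SPD matrix $H$ by

$$\langle v,He\rangle=\langle v,Pe\rangle+\frac12\sum_j\langle\Gamma_j\nabla_jv,\nabla_je\rangle. \tag{15}$$

**Lemma 6.** *With $K$, $v$ and $N$ as in Lemma 5, every vector $e$ on $\Lambda$ satisfies*

$$\left|\langle Pv,(I+\Omega^{-1}A)e\rangle-\langle v,He\rangle\right|\le C\varepsilon N\|e\|_A.$$

**Proof.** Since

$$\langle\Omega^{-1}Pv,Ae\rangle=\tfrac12\sum_j\langle a_j\nabla_j\Omega^{-1}Pv,\nabla_je\rangle,$$

it suffices to prove

$$\|a_j\nabla_j\Omega^{-1}Pv-\Gamma_j\nabla_jv\|\le C\varepsilon N. \tag{16}$$

The functions $w$, $\phi$ and $v$ vanish outside $\Lambda$. Expanding $P$ therefore gives an identity on all of $Z^d$:

$$wPv=(1+w)Dv-w(T+T^T)v+wT^T\phi D^{-1}Tv.$$

To move $\phi$ to the left, use

$$wT^T\phi=w\phi T^T+\sum_kc_ka_k'S_k^{-1},\qquad c_k=w\,\nabla_k^T\phi=\phi\,(S_k^{-1}g)\,(\nabla_k^Tw).$$

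By (11), $|c_k|\le C\varepsilon g$ and $|\nabla c_k|\le C\varepsilon g^2$. Now substitute

$$T+T^T=2D-2\mathcal A,\qquad T^TD^{-1}T=D-2\mathcal A+Q^TD^{-1}Q,\qquad w\phi=w-1+g.$$

After division by $D$, we obtain

$$\Omega^{-1}Pv=gv+\frac\phi D\sum_k\nabla_k^Ta_k\nabla_kv+\chi Q^Ty+\sum_{k,i}u_{ki}S_k^{-1}S_iv, \tag{17}$$

where $u_{ki}=D^{-1}c_ka_k'(S_k^{-1}p_i)$. These coefficients satisfy $|u_{ki}|\le C\varepsilon g$ and $|\nabla u_{ki}|\le C\varepsilon g^2$.

We apply $a_j\nabla_j$ to each term of (17). The first three terms give the three parts of $\Gamma_j\nabla_jv$, up to errors which we now estimate.

*First term.* The error is $a_j(\nabla_jg)S_jv$. Its norm is at most $C\varepsilon\|g^2v\|$.

*Second term.* The error is the sum over $k$ of

$$\left(a_j\nabla_j\,\phi D^{-1}\,\nabla_k^T\,a_k-\nabla_k^T\,a_j\phi D^{-1}a_k\,\nabla_j\right)\nabla_kv.$$

The two products differ only in the order of their factors, and $\nabla_j$ commutes with $\nabla_k^T$. Each multiplier is bounded and has differences at most $C\varepsilon g$. By the product rules, the error has norm at most $C\varepsilon\|g\nabla v\|$.

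*Third term.* The error equals

$$a_j[\nabla_j,\chi]Q^Ty+a_j\chi[\nabla_j,Q^T]y+[a_j\chi,Q^T]\nabla_jy+Q^Ta_j\chi[\nabla_j,D^{-1}Q]v. \tag{18}$$

We have $0\le\chi\le C/g$ and $|\nabla\chi|+|\nabla(a_j\chi)|\le C\varepsilon$. By (13), the first three summands have norm at most $C\varepsilon(\|\nabla y\|+\|g^{1/2}y\|)$.

For the fourth summand, write $D^{-1}Q=p_0-\sum_{k=1}^dp_k\nabla_k$ with $p_0=\beta/D$. Then

$$a_j\chi[\nabla_j,D^{-1}Q]v=q_0S_jv-\sum_{k=1}^dq_kS_j\nabla_kv,\qquad q_k=a_j\chi\,(\nabla_jp_k).$$

By (12) and the bounds on $\beta$,

$$|q_0|\le C\varepsilon g^2,\qquad|q_k|\le C\varepsilon g^{1/2},\qquad|\nabla q_k|\le C\varepsilon g^{3/2}\qquad(k\ge1).$$

Use the boundedness of $Q^T$ on the term with $q_0$, and (13) on the others. The fourth summand of (18) then has norm at most

$$C\varepsilon\left(\|g^2v\|+\|g\nabla v\|+\|g^{1/2}\nabla^2v\|\right).$$

*Fourth term.* Its whole contribution has norm at most $C\varepsilon(\|g\nabla v\|+\|g^2v\|)$.

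Since $g\le1$, Lemma 5 bounds each of these errors by $C\varepsilon N$. This proves (16). □

The next lemma is a weak Hardy inequality. It is the only step that requires $d\le3$.

**Lemma 7.** *Every vector $e$ on $\Lambda$ satisfies $\|\Omega e\|^2\le CK^2\ell\,\|e\|_A^2$.*

**Proof.** Let $R\ge1$ be a power of two. Let $B$ be a lattice cube of side $4R$ that contains a point outside $\Lambda$. Denote by $\mathcal E$ the sum of the squared differences of $e$ over the edges of $B$.

Repeated bisection gives nested cubes $B_0\subset B_1\subset\dots\subset B$ of sides $2^i$, where $B_0$ is that outside point. Let $\bar e_i$ be the mean of $e$ on $B_i$, so that $\bar e_0=0$. The Poincaré inequality on cubes gives

$$|\bar e_i-\bar e_{i-1}|^2\le C2^{i(2-d)}\mathcal E\le CR^{3-d}2^{-i}\mathcal E.$$

Summing the increments, the squared mean of $e$ on $B$ is at most $CR^{3-d}\mathcal E$. Another use of the Poincaré inequality gives $\sum_Be^2\le CR^3\mathcal E$.

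Now tile $Z^d$ by cubes of side $R$. Each tile that meets $\{\delta\le R\}$ lies in such a cube $B$, and these cubes have bounded overlap. Hence

$$\sum_{\delta\le R}e^2\le CR^3\|\nabla e\|^2.$$

Split $\{1\le\delta\le\ell\}$ into the sets where $R/2<\delta\le R$, with $R<2\ell$. This gives

$$\sum_\Lambda e^2/\delta^2\le C\ell\,\|\nabla e\|^2+\ell^{-2}\|e\|^2.$$

Since $\|e\|^2\le C\ell^3\|e\|_A^2$, the lemma follows from (9). □

**Proof of Theorem 2.** Fix $K$ so large that Lemma 5 applies and the factor $C\varepsilon$ in Lemma 6 is at most $1$. From now on, constants may depend on this $K$.

We need two upper bounds for $H$. By (15), Lemma 5, and the bounds $g^{-1}\le2\ell$ and $\chi\le C\ell$,

$$\|v\|_H^2\le C_1\ell\,\|\Omega^{-1/2}Pv\|^2. \tag{19}$$

Next, $\|\Gamma_j\|\le C\ell$, and by (13),

$$\langle e,Pe\rangle=\sum_\Lambda\hat D^{-1}(\Omega e+Qe)^2\le C(\|\Omega e\|^2+\|\nabla e\|^2).$$

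Lemma 7 therefore gives

$$\|e\|_H^2\le C_2\ell\,\|e\|_A^2. \tag{20}$$

Given $x$ and $\tilde x$, put

$$e=x-\tilde x,\qquad r=\min(\Omega x,Ax+b)-\min(\Omega\tilde x,A\tilde x+b),$$

and let $v=P^{-1}r$ and $N=\|\Omega^{-1/2}r\|$. Each component of $r$ lies between the corresponding components of $\Omega e$ and $Ae$. Hence $\langle r-\Omega e,\Omega^{-1}(r-Ae)\rangle\le0$, that is,

$$N^2+\|e\|_A^2\le\langle Pv,(I+\Omega^{-1}A)e\rangle.$$

This is a weighted form of the basic inequality of projection and contraction methods [8, 12]. With Lemma 6 it yields

$$\langle v,He\rangle\ge N^2+\|e\|_A^2-N\|e\|_A\ge\tfrac12(N^2+\|e\|_A^2).$$

Choose $c=\min\{1/2,\,1/(2C_1),\,1/C_2\}$ and $\tau=c/\ell$. Since $\Phi(x)-\Phi(\tilde x)=e-2\tau v$, inequalities (19) and (20) give

$$\begin{aligned}
\|e-2\tau v\|_H^2&\le\|e\|_H^2-2\tau(N^2+\|e\|_A^2)+4\tau^2C_1\ell N^2\\
&\le\|e\|_H^2-2\tau\|e\|_A^2\\
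&\le(1-2c^2\ell^{-2})\,\|e\|_H^2.
\end{aligned}$$

This proves (10).

It remains to compare norms. By (20), $H\preceq C\ell I$. On the other hand, $\hat D\preceq2\ell\Omega$ and $\langle e,Qe\rangle\ge0$, so

$$\|e\|_H^2\ge\langle e,Pe\rangle\ge\frac1{2\ell}\sum_\Lambda\Omega^{-1}(\Omega e+Qe)^2\ge\frac{\langle e,\Omega e\rangle}{2\ell}\ge\frac{\|e\|^2}{C\ell^2}.$$

The condition number of $H$ is thus at most $C\ell^3=C/\lambda$. Since $x^*$ is a fixed point of $\Phi$, the last assertion follows from (10). □

**Corollary.** *If $d\le3$ and (8) holds, then*

$$c'\lambda^{2/3}\le\gamma^*(A)\le10\lambda^{2/3},$$

*where $c'>0$ depends only on $\nu$. In particular, for the fixed elliptic problems described after (8), the best rate is of exact order $h^{4/3}$, and no reordering of the unknowns improves this order.*

**Proof.** The upper bound is Theorem 1, which holds in every ordering. If $\lambda\le K^{-3}$, the lower bound is Theorem 2.

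Otherwise take $\Omega=D$, $\omega=0$ and $\tau=1$. Then $\Phi(x)=\max(0,x-D^{-1}(Ax+b))$. Since $I-D^{-1}A\ge0$, this map contracts $\|\cdot\|_D$ by the factor $1-\lambda$. Here $\lambda\ge K^{-1}\lambda^{2/3}$. □

**Remark.** By Theorem 1(i), any parameters that attain the order $\lambda^{2/3}$ for a Stieltjes matrix must have $\tau$ of exact order $\lambda^{1/3}$, so the small step in (9) is forced. We have not decided whether the boundary term $1/\sigma$ in (9) is necessary, and we have not optimized the constants.
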